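# Simulating Heterogeneous Valuations by Classical Congestion Games: Impossibility and Tight Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the congestion games of Su, Mehr, and Sastry, a continuum of agents with heterogeneous valuations chooses among $m$ outcomes. Under separable utilities, we ask when such a population can be replaced by finitely many homogeneous commodities and auxiliary resources that reproduce its equilibrium flows in every surrounding game. For $m=2$, three edges always suffice. For $m\ge3$, no finite replacement exists if the valuations are bounded and independent with square-integrable densities, provided the auxiliary latencies are pointwise Lipschitz outside a countable set. This covers uniform valuations. We then allow arbitrary nondecreasing latencies. For valuations in $\{0,\dots,K-1\}$, the worst-case number of resources and commodities is $(K^m-(K-1)^m)/K$, up to absolute constant factors. For fixed $m\ge3$ and flow error $\varepsilon$, the worst-case size over populations that are diffuse at the corresponding scale is $\varepsilon^{-(m-2)/(m-1)}$, up to polylogarithmic factors.

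## I. Introduction

### A. A Question of Reducibility

Many extensions of selfish routing are classical routing games on a larger network. Elastic demand and logit destination choice, for example, can both be modeled by adding artificial edges [3], [4]. Such a reduction carries over the structure theory and the algorithms of the classical model.

Su, Mehr, and Sastry [1] study agents who hold a vector of valuations over several outcomes. They characterize equilibria by finitely many flows and thresholds, and for separable utilities they obtain a convex program. The program differs from Beckmann's [2] in one term, the value of a semi-discrete optimal transport problem. The strongest improvement of these results would remove that term by reducing the model to a finite classical game.

The authors argue that their two-destination example admits no such reduction [1, Example 1]. Their argument, however, considers only artificial edges of zero latency. We allow any finite collection of auxiliary resources and commodities, and we determine how far reductions can go.

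### B. Theoretical Contributions

With load-dependent edges, every two-outcome population is reducible, including that example (Proposition 1). The obstruction begins at three outcomes.

Our first main result (Theorem 1) rules out finite reductions for bounded independent valuations with square-integrable densities. It requires the auxiliary latencies to be pointwise Lipschitz outside a countable set. Near the threshold at which an outcome first attracts agents, such a game has only countably many possible behaviors, whereas the population has a continuum of them.

Our second result (Theorem 2) gives the size of an optimal reduction for valuations with $K$ equally spaced levels, within a factor of 24 for all $m$ and $K$. A latency function has infinitely many parameters, so parameter counting does not apply directly. We show that an exact reduction can use only $O(K)$ parameters of each latency function.

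Our third result (Theorem 3) makes this argument robust to errors in the flows. Its main tool is an isoperimetric compression lemma, which replaces every cost function by one with $O(K)$ linear pieces at a total error independent of the number of resources.

In brief, we establish the following for separable utilities.

1. Uniform valuations over three destinations have no finite reduction with piecewise differentiable latencies. Some smooth valuation density has none even with arbitrary nondecreasing latencies.
2. With $K$ equally spaced levels and fixed $m$, exact reductions have worst-case size $\Theta(K^{m-2})$. With two levels, they have worst-case size $\Theta(2^m)$. Both lower bounds hold for independent valuations.
3. For fixed $m\ge3$, approximate reductions of diffuse populations have worst-case size $\varepsilon^{-(m-2)/(m-1)+o(1)}$.

Section II discusses earlier work, Section III defines reductions, and Section IV constructs the basic one. Sections V and VI treat exact and approximate reductions. Section VII gives two extensions, and Section VIII concludes.

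*Notation:* We write $[m]=\{1,\dots,m\}$ and $d=m-1$. The vector $\mathbf 1_S$ is the indicator of $S$, and $\mathbf 1$ is the all-ones vector. For a convex function $g$, we denote its subdifferential by $\partial g$ and its conjugate by $g^*$. A short vector added to or multiplied with a longer one is padded with zeros.

## II. Related Work

### A. Network Transformations

Gartner [3] reviews reductions of elastic demand to fixed demand, and Sheffi [4] describes augmented networks for logit destination choice. Proposition 1 is a direct extension of the elastic-demand construction. These works give reductions for particular demand models and do not address lower bounds.

### B. Discrete Choice

Hofbauer and Sandholm [5] represent smooth random-utility demand by one agent with a convex perturbation, which is generally not separable. Feng, Li, and Wang [6] show that the converse holds for two alternatives and fails for more. Separable perturbations are studied over alternatives in [7] and over the edges of a network in [8]. Our results show that auxiliary variables do not restore the full generality of random utility to such separable models.

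### C. Lower Bounds on Representations

Krauthgamer and Rika [9] bound the size of cut-preserving networks by counting the degrees of freedom of generic capacities. Fiorini, Rothvoß, and Tiwary [10] use transcendence degree to bound extended formulations of polygons. Theorem 2 borrows this use of generic data. Theorem 3 follows the round-and-count strategy of Rothvoß [11] and the entropy method developed for Hilbert's thirteenth problem [12].

In [9]–[11], each edge or coefficient carries a bounded number of real parameters. Here each resource carries an arbitrary monotone function. We know of no earlier size lower bound in this setting.

## III. Model

### A. Populations

We consider one group of unit mass with $m\ge2$ outcomes. A *population* is a probability measure $\mu$ on $[0,\bar V]^m$. If outcome $j$ can be reached with latency $\tau_j$, an agent with valuation $v$ maximizes $v_j-\tau_j$.

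Let $D_\mu(\tau)$ be the set of resulting vectors of outcome masses, with ties split arbitrarily. Then $D_\mu=-\partial F_\mu$, where
$$F_\mu(\tau)=\int\max_{j\in[m]}(v_j-\tau_j)\,d\mu(v).$$
Demand depends only on the law of the differences $w(v)=(v_j-v_{j+1})_{j<m}$.

### B. Gadgets

**Definition 1.** A *gadget* $G$ is a classical nonatomic congestion game. It has a finite set $E$ of elements with nondecreasing latencies $\ell_e:\mathbb R_+\to\mathbb R_+$, and a finite set $\mathcal I$ of commodities with rates $r_i$ and finite strategy sets. Each strategy $P$ has a label $j(P)\in\{0\}\cup[m]$.

A user of a strategy with label $j\ge1$ must also obtain outcome $j$ in the surrounding game, at cost $\tau_j$. Label $0$ marks auxiliary traffic, and $\tau_0=0$. For a flow $f$, let $\nu_j(f)$ be the total flow with label $j$.

Put $c_e(x)=\int_0^x\ell_e$, extended linearly to $x<0$ with slope $\ell_e(0)$. An admissible flow is an *equilibrium at $\tau$* if there are delays $y_e\in\partial c_e(f_e)$ such that every used strategy minimizes $\tau_{j(P)}+\sum_{e\in P}y_e$ within its commodity. For continuous latencies this is the usual definition. At a jump, the delay may take any intermediate value.

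The equilibria are the maximizers in Beckmann's program
$$F_G(\tau)=\max_f\Big\{-\tau\cdot\nu(f)-\sum_{e\in E}c_e(f_e)\Big\}.\tag{1}$$
Their vectors $\nu(f)$ form the set $D_G(\tau)=-\partial F_G(\tau)$.

A *network gadget* is a directed graph with terminals $t_1,\dots,t_m$, a sink $t_0$, and one commodity of rate one. Its strategies with label $j$ are the paths from $t_j$ to $t_0$. Attaching it to the destinations of a routing game gives a classical single-destination game.

**Remark 1.** Suppose a network with bounded latencies has several commodities, with rates summing to one. Suppose each travels from the terminals to its own sink, which is reachable from every terminal. Join sink $i$ to $t_0$ by an edge whose latency is zero up to load $r_i$ and exceeds every path latency afterwards. If one new edge is overloaded, another is underloaded, and rerouting flow from the same terminal improves (1). We thus obtain a network gadget with the same demand and one extra edge per commodity.

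### C. Separable Programs

A *program* has the form
$$F(\tau)=\max\Big\{-\tau\cdot z-\sum_kc_k(z_k)\ :\ Az=b\Big\}.\tag{2}$$
The first $m$ coordinates of $z$ are $\nu$. Each $c_k$ is a finite convex function restricted to a closed interval, and the maximum is attained for every $\tau$. Problem (1) is a program in the variables $\nu_j$, $f_P$, and $f_e$.

A program has *size* at most $N$ if $A$ is a $\{0,\pm1\}$-matrix with at most $N$ rows, columns, and nonzero entries. The size of a gadget is the least size of a program with value $F_G$. By the edge-flow formulation, a network gadget with $n$ edges has size $O(n+m)$. The functions $c_k$ are not charged for.

**Lemma 1.** Let $z^0$ be optimal in (2) at $\tau^0$. There are multipliers $y^0_k\in\partial c_k(z^0_k)$ with $y^0+\tau^0\perp\ker A$. Define
$$g_k(u)=c_k(z^0_k+u)-c_k(z^0_k)-y^0_ku,\qquad \varphi_k=g_k^*.$$
These functions are convex, nonnegative, and zero at zero. Moreover, $H(p):=F(\tau^0+p)-F(\tau^0)+p\cdot z^0$ satisfies
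$$H(p)=\max_{u\in\ker A}\Big\{-p\cdot u-\sum_kg_k(u_k)\Big\}=\min_{y+p\,\perp\,\ker A}\ \sum_k\varphi_k(y_k).\tag{3}$$

*Proof.* Multipliers exist because the constraints are polyhedral and the objective is otherwise finite. Substituting $z=z^0+u$ gives the first equality. For feasible $u$ and $y$, the maximand equals $\sum_k(y_ku_k-g_k(u_k))$, which is at most $\sum_k\varphi_k(y_k)$. Equality holds for an optimal $u$ and its multipliers. ∎

We also use *conformal decomposition* [13, Ch. 10]. Every subspace $L\subseteq\mathbb R^n$ contains a finite set $\Gamma$ such that each $u\in L$ is a positive combination of at most $n$ vectors $\gamma\in\Gamma$ satisfying $\gamma_k\ne0\Rightarrow\gamma_ku_k>0$. If $L$ is the row space of an integer matrix, Cramer's rule lets us take the entries of these vectors to be minors of that matrix, up to sign.

### D. Problem Formulation

**Definition 2.** A gadget $G$ *simulates* $\mu$ if $D_G(\tau)=D_\mu(\tau)$ for all $\tau\ge0$. It *$\varepsilon$-simulates* $\mu$ if, for all $\tau\ge0$, every point of $D_G(\tau)$ is within $\ell_1$-distance $\varepsilon$ of $D_\mu(\tau)$.

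By [1, Theorem 1 and Section VII-B], a population enters the equilibrium conditions of an uncapacitated game only through $D_\mu$. A simulating gadget therefore reproduces the equilibrium flows of every such game. Conversely, any gadget with this property simulates $\mu$, as one sees from $m$ parallel elements with constant latencies.

On the positive orthant, simulation makes $F_G-F_\mu$ constant, and $\varepsilon$-simulation makes it $\varepsilon$-Lipschitz in the $\ell_\infty$ norm. We ask when simulating gadgets exist and how large they must be.

## IV. Reducible Populations

Call $\mu$ *one-dimensional* if the support of $w(v)$ is totally ordered coordinatewise. Every two-outcome population is one-dimensional.

**Proposition 1.** A one-dimensional population is simulated by a network gadget with $2m-1$ edges.

*Proof.* Let $q_j$ be the quantile function of $w_j$. Then $w$ has the law of $(q_j(\theta))_{j<m}$ for $\theta$ uniform on $[0,1]$.

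Take a path $o_m\to\dots\to o_1=t_0$, and give the edge $o_{j+1}\to o_j$ the latency $\bar V+q_j(x)$. Add edges $t_j\to o_j$ with constant latency $(m-j)\bar V$. With $x_j=\nu_{j+1}+\dots+\nu_m$,
$$\sum_ec_e(f_e)=(m-1)\bar V+\sum_{j<m}\int_0^{x_j}q_j .$$

An assignment of agents with outcome masses $\nu$ has total valuation $\int v_1\,d\mu-\sum_j\int_{A_j}q_j$. Here $A_j$ is the set of agents with outcome greater than $j$, and it has measure $x_j$. The nested choice $A_j=[0,x_j]$ is optimal. Hence $F_G-F_\mu$ is constant. ∎

**Example 1.** In [1, Example 1], a mass of $9$ is uniform on $[0,3]^2$, and the two links have latencies $6x+33$ and $4x$. Join the first destination to $t_0$ with constant latency $3$. Join the second with latency
$$\sqrt{2x}\quad(0\le x\le 9/2),\qquad 6-\sqrt{18-2x}\quad(9/2\le x\le9).$$
At the flow $(0.5,8.5)$, both routes have latency $39$. This classical single-destination game has the same equilibrium flow as the original one.

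## V. Exact Simulation

### A. Impossibility for Three Outcomes

A latency is *pointwise Lipschitz* at $x$ if $|\ell(x')-\ell(x)|=O(|x'-x|)$ as $x'\to x$. Call it *regular* if this holds outside a countable set. Piecewise differentiable latencies are regular, even with jumps or infinite slopes at their breakpoints, as in Example 1.

**Theorem 1.** Let $m\ge3$, and let the valuations be independent with square-integrable densities on $[0,\bar V]$. No gadget with regular latencies simulates $\mu$.

*Proof.* We first compute the demand for outcome $m$ when it is small. Let $\alpha$ be the minimum of the support of $v_1$, and let $\beta$ be the maximum of the support of $v_m$. For $s\in[0,\bar V]$, put
$$\tau^s=\mathbf 1+(\alpha,s,\bar V,\dots,\bar V,\beta).$$
For $0\le a<1$, let $d_s(a)$ be the demand for outcome $m$ at $\tau^s-a\mathbf 1_{\{m\}}$.

Let $\theta$ be the distribution function of $v_2$, and let $Q(a)$ be the probability that $(\beta-v_m)+(v_1-\alpha)<a$. Then $Q(a)>0$ for $a>0$, and independence gives
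$$Q(a)\,\theta(s)\le d_s(a)\le Q(a)\,\theta(s+a).$$
Writing $\Psi(a)=\int_0^aQ$, we obtain, as $a\downarrow0$,
$$H_s(a):=F_\mu(\tau^s-a\mathbf 1_{\{m\}})-F_\mu(\tau^s)=\int_0^ad_s=(\theta(s)+o(1))\,\Psi(a).\tag{4}$$

The derivative $Q'$ is the convolution of two square-integrable densities on $\mathbb R_+$. By Cauchy–Schwarz, $Q'(a)$ is at most the product of their $L^2[0,a]$ norms, which tends to zero. Therefore,
$$Q(a)^2=2\int_0^aQQ'=o(\Psi(a)).\tag{5}$$

Now suppose that $G$ simulates $\mu$. Apply Lemma 1 to (1) at each $\tau^s$. Since $d_s(0)=0$,
$$H_s(a)=\max_{u\in\ker A}\Big\{au_m-\sum_kg^s_k(u_k)\Big\},\tag{6}$$
and every maximizer has $u_m=d_s(a)$.

Call a direction $(k,\sigma)$, with $\sigma=\pm1$, *stiff* at $s$ if $t\mapsto g_k^s(\sigma t)$ has a positive or infinite right derivative at zero. Call a load of $e$ *exceptional* if it is zero or if $\ell_e$ is not pointwise Lipschitz there. The *signature* of $s$ lists the stiff directions, the elements whose load at $\tau^s$ is exceptional, and the values of those loads.

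There are countably many signatures, while $\theta$ takes every value in $(0,1)$. Hence some $s$ and $s'$ share a signature and satisfy $\theta(s)>\theta(s')$. For each direction that is not stiff,
$$g^{s'}_k(\sigma t)\le g^s_k(\sigma t)+O(t^2)\qquad(t\downarrow0).\tag{7}$$
There are three cases.

- For a variable $\nu_j$ or $f_P$, both functions vanish for small $t$.
- For an element with exceptional load, the two loads agree. Both multipliers equal the one-sided derivative of $c_e$ in direction $\sigma$, so the functions agree on that side.
- For any other element, the Lipschitz condition gives $g^{s'}_k(\sigma t)=O(t^2)$.

Decompose a maximizer $u$ of (6) conformally. A convex function that vanishes at zero is superadditive on each half-line. Deleting a term $\lambda\gamma$ therefore increases the objective by at least
$$\sum_kg_k^s(\lambda\gamma_k)-a\lambda\gamma_m.$$
We may thus delete all terms with $\gamma_m\le0$. If $\gamma$ moves in a stiff direction, the sum is at least $\kappa\lambda$, where $\kappa>0$ depends only on $s$ and $\Gamma$. For small $a$, optimality excludes such terms.

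The resulting maximizer moves in no stiff direction. As $\Gamma$ is finite, it also satisfies $\|u\|=O(u_m)=O(Q(a))$. Inserting it into (6) for $s'$ and using (7) gives
$$H_{s'}(a)\ge H_s(a)-O(Q(a)^2).$$
By (4) and (5), this implies $\theta(s')\ge\theta(s)$, a contradiction. ∎

### B. Finitely Many Valuation Levels

We now allow arbitrary nondecreasing latencies. For $K\ge2$, let $T_j=K^j-(K-1)^j$. This is the number of vectors in $\{0,\dots,K-1\}^j$ up to adding a multiple of $\mathbf 1$, and it satisfies $T_{j+1}\ge KT_j$.

**Theorem 2.** Let $m,K\ge2$.

1. Every population on $\{0,\dots,K-1\}^m$ is simulated by a network gadget with at most $6T_m/K$ edges.
2. There is such a population, with independent valuations, for which every simulating gadget satisfies $|\mathcal I|+4K|E|\ge T_m$. If its latencies are continuous, then $|\mathcal I|+2|E|\ge T_m$.

In particular, $|\mathcal I|+|E|\ge T_m/(4K)$, however many strategies the gadget has.

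*Proof.* **Upper bound.** The *$j$-profile* of $v$ is $\pi=(v_1-v_1,\dots,v_1-v_j)$. For each $j<m$ and each of the $T_j$ profiles, create a node $o_\pi$. Give it an edge from $t_j$ with constant latency $K+\pi_j$. If $j\ge2$, also give it a zero-latency edge from the node of its prefix of length $j-1$. This uses at most $2\sum_{j<m}T_j\le4T_{m-1}$ edges.

For each $(m-1)$-profile $\pi$ of mass $r_\pi>0$, create a commodity with rate $r_\pi$ and sink $o_\pi$. Add an edge $t_m\to o_\pi$ whose latency at load $x$ is the $x/r_\pi$-quantile of $K+v_1-v_m$ among the agents with that profile.

These agents minimize $\tau_j+K+v_1-v_j$. For $j<m$, this is the cost of the unique path from $t_j$ to $o_\pi$. A load $x$ on the new edge is in equilibrium exactly when the mass $x$ of agents with the lowest values of $v_1-v_m$ weakly prefers outcome $m$, and the others weakly prefer their best outcome $j<m$. The demands therefore coincide. By Remark 1, at most $6T_{m-1}\le6T_m/K$ edges are needed in total.

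**Lower bound.** Choose the $m(K-1)$ probabilities $\mu(v_j=l)$, $l\ge1$, positive and algebraically independent over $\mathbb Q$. The masses of the $K^m$ atoms are linearly independent polynomials in these numbers. Hence the masses of the $T_m$ possible values of $\delta=(v_j-v_m)_{j<m}$ are linearly independent over $\mathbb Q$.

For $p\in\mathbb R^d$, define
$$\tau(p)=K\mathbf 1+(p,0).\tag{8}$$
Let $\mathcal B=\{1-K,\dots,K-1\}^d$. For $p\in\mathcal B$,
$$R(p):=\mu(\delta\le p)=\max\{\nu_m:\nu\in D_\mu(\tau(p))\}.$$
By inclusion–exclusion, the $\mathbb Q$-span of the numbers $R(p)$ has dimension at least $T_m$.

Suppose that $G$ simulates $\mu$. For each $p\in\mathcal B$, fix the delays $y(p)$ of one equilibrium, and consider the closed intervals
$$Z_e(p)=\{x:y_e(p)\in\partial c_e(x)\}.$$
Multipliers of a convex program certify all of its optimal solutions. The equilibria at $\tau(p)$ are thus the admissible flows that use only cheapest strategies under $y(p)$ and have $f_e\in Z_e(p)$ for all $e$. Maximizing $\nu_m$ over this polytope is a linear program with an integer matrix. So $R(p)$ is a rational combination of the rates $r_i$ and the finite endpoints of the intervals $Z_e(p)$.

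It remains to count these endpoints. Let $p,p'\in\mathcal B$ with $p'-p=\pm\mathbf 1_S$. Since valuations are integers, each agent's best utility is affine on the segment from $\tau(p)$ to $\tau(p')$, and so is $F_G$. A maximizer of (1) at the midpoint is then a maximizer at both ends. Consequently,
$$Z_e(p)\cap Z_e(p')\ne\emptyset.\tag{9}$$

Fix $e$. Connect a point of $\mathcal B$ minimizing $y_e$ to one maximizing it by at most $4K-4$ such steps, first raising coordinates and then lowering the others. Intervals belonging to distinct delays are ordered and can meet only in an endpoint. By (9), the intervals along the path have a connected union, so they have at most $4K-2$ endpoints.

This union contains every $Z_e(p)$. Each $Z_e(p)$ is therefore an interval from the path or a single one of those endpoints. We conclude that $T_m\le|\mathcal I|+(4K-2)|E|$.

If $\ell_e$ is continuous, intervals belonging to distinct delays are disjoint. Then (9) forces all $Z_e(p)$ to coincide, and $e$ contributes at most two endpoints. ∎

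## VI. Approximate Simulation

The last lower bound depends on exact arithmetic. We next prove one that tolerates errors. Throughout this section, $m\ge3$ is fixed, and constants may depend on $m$.

A population on $[0,1]^m$ is *$(B,\varepsilon)$-diffuse* if $w(v)$ lies in each axis-parallel cube of side $\varepsilon^{1/d}$ with probability at most $B\varepsilon$. A population with density at most $B$ has this property for every $\varepsilon$.

**Theorem 3.** The following hold for all small $\varepsilon$ and large $K$, with arbitrary nondecreasing latencies.

1. For fixed $B$, every absolutely continuous $(B,\varepsilon)$-diffuse population is $\varepsilon$-simulated by a network gadget with $O\big(\varepsilon^{-(m-2)/(m-1)}\log^{m^2}(1/\varepsilon)\big)$ edges. Without diffuseness, $O(\varepsilon^{-1}\log^{m^2}(1/\varepsilon))$ edges suffice.
2. For a constant $B=B(m)$, there is an absolutely continuous $(B,\varepsilon)$-diffuse population for which every $\varepsilon$-simulating gadget has size $\Omega\big(\varepsilon^{-(m-2)/(m-1)}/\log(1/\varepsilon)\big)$.
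3. There is a population on $\{0,\dots,K-1\}^m$ for which every $K^{-m}$-simulating gadget has size $\Omega(K^{m-2})$.

### A. Compressing a Program

Let $W=\{0,\dots,K-1\}^d$ and $\Lambda=\{-1,\dots,K\}^d$. Write $p\sim p'$ for neighbors in the grid $\Lambda$. A *grid population* puts mass $\mu_x$ on $(x,0)$ for each $x\in W$. With $\tau(p)$ as in (8), let $f_\mu(p)=F_\mu(\tau(p))$. This function is affine along every grid edge.

A program with value $F$ is *$\eta$-close* to $\mu$ if $f(p)=F(\tau(p))$ has two properties:

- Its subgradients at points of $\Lambda$ have $\ell_1$-norm at most $2$.
- The function $f-f_\mu$ changes by at most $\eta$ between points of $[-1,K]^d$ at $\ell_\infty$-distance at most one.

For $\eta\le1$, every gadget that $\eta$-simulates $\mu$ is $\eta$-close to it.

For a convex function $\varphi$, let $J_\varphi(a,b)=\varphi(a)+\varphi(b)-2\varphi(\frac{a+b}2)$. The next lemma replaces the endpoint count of Theorem 2.

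**Lemma 2.** Let $y:\Lambda\to\mathbb R$, let $\varphi$ be continuous and convex on $[\min y,\max y]$, and let $\delta>0$. There are $O(K)$ knots, including both ends of this interval, such that the piecewise linear interpolant $\hat\varphi$ satisfies
$$\sum_{p\in\Lambda}(\hat\varphi-\varphi)(y(p))\le\delta+\sum_{p\sim p'}J_\varphi(y(p),y(p')).$$
The constant in $O(K)$ depends only on $d$.

*Proof.* See the Appendix. ∎

**Lemma 3.** For $N\ge m$ and $0<\eta<1$, there is a family $\mathcal H$ of functions on $\Lambda$ with $\log|\mathcal H|=O(NK\log(NK/\eta))$ and the following property. If a program of size at most $N$ is $\eta$-close to a grid population, then $f$ differs by an affine function from a function $H$ such that
$$\sum_{p\in\Lambda}|H(p)-h(p)|=O(K^d\eta)\quad\text{for some }h\in\mathcal H.$$

*Proof.* Apply Lemma 1 at $\tau(0)$, and restrict $H$ to $p\in\mathbb R^d$. The subgradient bound gives, for $p\in\Lambda$ and $p'\in\mathbb R^d$,
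$$0\le H(p)\le4K,\qquad H(p')\ge H(p)-4\|p'-p\|_\infty.\tag{10}$$

The subspace $L=\{(y,p):y+p\perp\ker A\}$ is the row space of a $\{0,\pm1\}$-matrix with at most $2N$ columns and $3N$ nonzero entries. Its minors are at most $8^N$ in absolute value. So we may take $\Gamma$ integral, with entries bounded by $8^N$.

For $p\in\Lambda$, choose a minimizer $y(p)$ in (3) and decompose $(y(p),p)$ conformally. Deleting the terms whose $p$-part is zero moves each $y_k$ toward zero, so it preserves optimality. The remaining coefficients sum to at most $\|p\|_1$. We may therefore assume that $y(0)=0$ and $|y_k(p)|\le dK8^N$.

**Choosing knots.** For $p\sim p'$, the average of $y(p)$ and $y(p')$ is feasible at the midpoint. Since $f_\mu$ is affine on the edge,
$$\sum_kJ_{\varphi_k}(y_k(p),y_k(p'))\le H(p)+H(p')-2H\big(\tfrac{p+p'}2\big)\le2\eta.$$
Each $\varphi_k$ is closed and finite on $[\min y_k,\max y_k]$, hence continuous there. Apply Lemma 2 to it with $\delta=\eta/N$, and add $0$ as a knot. Summing over $k$ gives
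$$\sum_{p\in\Lambda}\Big(\sum_k\hat\varphi_k(y_k(p))-H(p)\Big)=O(K^d\eta),\tag{11}$$
where each term of the outer sum is nonnegative.

**Rounding.** Let $\xi=\eta/(NK)$ and $\sigma=\eta/(N8^N)$. Round each knot $a$ toward zero to a point $\tilde a$ of
$$\{0\}\cup\{\pm\sigma(1+\xi)^i:i=0,1,\dots\}.$$
Then $|\tilde a|\ge|a|/(1+\xi)-\sigma$. Record $\tilde a$ together with $\varphi_k(a)$ rounded up to a multiple of $\xi$. By (10), $\varphi_k(a)\le4K$.

Let $\tilde\varphi_k$ be the lower convex envelope of the recorded points, equal to $+\infty$ outside their range. Since $\varphi_k(\tilde a)\le\varphi_k(a)$, we have $\tilde\varphi_k\ge\varphi_k$. Also $\tilde\varphi_k(0)=0$. Interpolating between consecutive knots, and then toward zero, shows that for $y$ in the range of the knots,
$$\tilde\varphi_k(t)\le\hat\varphi_k(y)+\xi\quad\text{if }ty\ge0\text{ and }|t|\le\Big(\frac{|y|}{1+\xi}-\sigma\Big)^+.\tag{12}$$

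Define
$$h(p)=\inf\Big\{\sum_k\tilde\varphi_k(y_k):(y,p')\in L,\ \|p'-p\|_\infty\le3\eta\Big\}.$$
By (10), $h(p)\ge H(p)-12\eta$.

For an upper bound, replace each coefficient $\lambda$ in the decomposition of $(y(p),p)$ by $(\lambda/(1+\xi)-\sigma)^+$. The resulting point $(y',p')\in L$ satisfies
$$\|p'-p\|_\infty\le\xi K+2N\sigma8^N\le3\eta.$$
Because the terms are integral and conformal, $t=y_k'$ meets the condition in (12) with $y=y_k(p)$. Thus $h(p)\le\sum_k\hat\varphi_k(y_k(p))+\eta$. Together with (11), this proves the error bound.

**Counting.** The function $h$ is determined by $A$ and the $O(NK)$ recorded points. There are $\exp(O(N\log N))$ choices for $A$. Each recorded point has a number of possible values polynomial in $N$, $K$, and $1/\eta$. ∎

### B. Counting Populations

**Proposition 2.** There are constants $c>0$ and $C\ge1$ with the following property. If $CK^d\eta\le1/2$, then some grid population with all masses at most $2/K^d$ is $\eta$-close to no program of size at most
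$$N=cK^{d-1}\,\frac{\log(1/(CK^d\eta))}{\log(1/\eta)}.\tag{13}$$

*Proof.* For integer $p$, we have $f_\mu(p+\mathbf 1)-f_\mu(p)=\mu(x\le p)-1$. Inclusion–exclusion gives $\mu_x=(\Delta f_\mu)(x)$, where
$$(\Delta f)(x)=\sum_{S\subseteq[d]}(-1)^{|S|}\big[f(x-\mathbf 1_S+\mathbf 1)-f(x-\mathbf 1_S)\big].$$
The operator $\Delta$ annihilates affine functions. If a program of size at most $N$ is $\eta$-close to $\mu$, then $|\Delta f-\mu|\le2^d\eta$ pointwise. Lemma 3 then yields $h\in\mathcal H$ with $\|\mu-\Delta h\|_1\le\rho:=C_1K^d\eta$, for a constant $C_1\ge1$.

Let $n=K^d$, and arrange the points of $W$ into $n'=\lfloor n/2\rfloor$ pairs. Give the $i$th pair the masses $t_i$ and $2/n-t_i$, and give any leftover point the mass $1/n$. The parameters $t$ fill a cube of volume $(2/n)^{n'}$. An $\ell_1$-ball of radius $\rho$ in $\mathbb R^{n'}$ has volume $(2\rho)^{n'}/n'!\le(2e\rho/n')^{n'}$.

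If all these populations had $\eta$-close programs of size at most $N$, then $|\mathcal H|$ such balls would cover the cube. Since $n'\ge n/3$, this requires $|\mathcal H|\ge(9\rho)^{-n'}$.

Take $C=9C_1$ and $c\le1$. Then $N$ and $K$ are at most $1/\eta$, so Lemma 3 gives
$$\tfrac13K^d\log\big(1/(CK^d\eta)\big)\le\log|\mathcal H|=O(NK\log(1/\eta)).$$
For small enough $c$, this contradicts (13). ∎

### C. Proof of Theorem 3

*Proof.* Part 3 is Proposition 2 with $\eta=K^{-m}$.

For part 2, take $\eta=2\varepsilon$ and $K=\lfloor(4C\varepsilon)^{-1/d}\rfloor$, and let $\mu$ be given by Proposition 2. Add independent uniform noise on $[0,\varepsilon]^m$ to obtain an absolutely continuous population $\mu'$. Since $0\le F_{\mu'}-F_\mu\le\varepsilon$, any gadget that $\varepsilon$-simulates $\mu'$ is $\eta$-close to $\mu$. Its size is therefore $\Omega(K^{d-1}/\log(1/\varepsilon))$.

Dividing valuations and latencies by $K$ places $\mu'$ on $[0,1]^m$ without affecting simulation. A cube of side $\varepsilon^{1/d}\le1/K$ in the space of differences then receives mass from at most $3^d$ atoms of $\mu$. Its mass is $O(K^{-d})=O(\varepsilon)$, so the population is diffuse.

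For part 1, we use the following result [14, Theorem 1 and its proof]. For every probability measure on a cube in $\mathbb R^q$ and every $n\ge2$, there are $n$ points whose empirical measure differs from it by $O_q(n^{-1}\log^{q-1/2}n)$ on all axis-parallel boxes. The points can be obtained by repeatedly halving a random sample, so they may be taken in the support.

Apply this to the law of $(v_j-v_l)_{j\ne l}$. We obtain $n=O(\varepsilon^{-1}\log^{m^2}(1/\varepsilon))$ valuation vectors with error at most $\varepsilon/m$ on every box. The agents who strictly prefer a given outcome form a box, as do those who weakly prefer it, and the two boxes have equal $\mu$-mass. Any gadget simulating the empirical population therefore $\varepsilon$-simulates $\mu$. Applying Proposition 1 to each point, and then Remark 1, gives $O(n)$ edges.

If $\mu$ is diffuse, tile the range of $w$ by half-open cubes of side $\varepsilon^{1/d}$. Each contains at most $(B+1)\varepsilon n$ of the points. The cubes lie along $O(\varepsilon^{-(d-1)/d})$ diagonals parallel to $\mathbf 1$. Taking at most one point from each cube of a diagonal gives a totally ordered set. The points thus split into $O(\varepsilon^{-(d-1)/d}\cdot\varepsilon n)$ one-dimensional populations. Proposition 1 and Remark 1 complete the proof. ∎

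## VII. Extensions

### A. Impossibility with Arbitrary Latencies

The regularity hypothesis of Theorem 1 can be dropped for a suitable population with dependent valuations.

**Corollary 1.** For every $m\ge3$, some population on $[0,1]^m$ with a $C^\infty$ density is simulated by no gadget.

*Proof.* For each large $K$, take the population of Proposition 2 with $\eta=K^{-m}$, and convolve it with a smooth density supported in $[0,\eta]^m$. Call the result $\mu_K$. Map it into $[0,1]^m$ by $v\mapsto a_K+s_Kv$, where
$$a_K=\frac{2^{-K}}m(m-1,\dots,1,0),\qquad s_K=\frac{2^{-K}}{24mK}.$$
Let $\mu$ be a mixture of these pieces, with positive weights $\pi_K$ decaying fast enough to make the density smooth.

Consider the thresholds $a_K+s_K\tau(p)$ with $p\in[-2,K+1]^d$. For $l\ne K$, consecutive coordinates of $a_l-a_K$ differ by at least $\max(2^{-l},2^{-K})/(2m)$. The terms involving $s_l$ and $s_K$ change these differences by at most half that amount. Hence all agents of earlier pieces choose outcome $1$, and all agents of later pieces choose outcome $m$. On this box,
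$$F_\mu(a_K+s_K\tau(p))=\pi_Ks_KF_{\mu_K}(\tau(p))+\text{an affine function of }p.$$

Translating or dilating $\tau$, scaling $F$ by a positive number, and adding an affine function change only $b$ and the $c_k$ in (2). A gadget of size $N$ simulating $\mu$ would thus give, for every large $K$, a program of size $N$ that is $K^{-m}$-close to the chosen grid population. Proposition 2 gives $N=\Omega(K^{m-2})$ for all large $K$, which is impossible. ∎

### B. Consumption Rates

Classical games may also let strategies consume elements at different rates [1, Section III-B]. The proof of Theorem 1 places no condition on the entries of $A$, so it covers arbitrary real rates. The lower bound of Theorem 2 uses only a rational constraint matrix, so it covers rational rates.

## VIII. Conclusion

Under separable utilities, heterogeneous valuations over two outcomes can always be absorbed into a classical routing network. From three outcomes on, this fails in general, and the transport term in the characterizations of [1] cannot be replaced by finitely many classical resources. We determined the worst-case size of a replacement up to absolute constants for equally spaced valuation levels, and up to polylogarithmic factors for approximations of diffuse populations.

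Three questions remain open. We do not know whether Theorem 1 holds for all nondecreasing latencies. The hard populations in Theorem 3 depend on $\varepsilon$ and do not have uniformly bounded densities, so bounded densities may admit smaller gadgets. Finally, for absolutely continuous populations without diffuseness, we only place the optimal exponent between $(m-2)/(m-1)$ and $1$.

## Appendix: Proof of Lemma 2

*Proof.* For $I=[a,b]$, write
$$J(I)=J_\varphi(a,b)=\int_{(a,b)}\min(t-a,b-t)\,d\varphi'(t).$$
Thus $J$ is monotone under inclusion and superadditive over subintervals with disjoint interiors. It is also continuous in the endpoints. The gap between $\varphi$ and its chord on $I$ is concave, vanishes at both ends, and equals $J(I)/2$ at the midpoint. It is therefore at most $J(I)$.

Let $n=|\Lambda|$. The edge-isoperimetric inequality in the grid [15] implies that every $S\subseteq\Lambda$ with $|S|\le n/2$ has at least $|S|^{1-1/d}$ outgoing edges.

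Sort the values as $y_{(1)}\le\dots\le y_{(n)}$, and let $l=\lceil n/2\rceil$. Cover the range below $y_{(l)}$ by the *shells*
$$I=[y_{(a)},\,y_{(\min(2a,l))}],\qquad a=1,2,4,\dots,\quad a<l.$$
Cover the range above $y_{(l)}$ in the same way, counting from the top. Those shells are treated symmetrically.

For a grid edge $e$, let $I_e$ be the interval between its two values. For a shell $I$, put $U_I=\sum_eJ(I\cap I_e)$. By superadditivity, $\sum_IU_I\le\sum_eJ(I_e)$.

Fix a lower shell with nonempty interior and parameter $a$. It has three properties.

- Fewer than $a$ grid points have values in its interior.
- At most $4da$ of the intervals $I_e$ meet its interior, since each has an endpoint among the $2a$ lowest points.
- Every interior point $t$ lies in at least $a^{1-1/d}$ of the intervals $I_e$, since $a\le|\{p:y(p)<t\}|\le n/2$.

Let $\delta'$ be $\delta$ divided by the number of shells, and put $\theta=(U_I+\delta')/a$. Cut $I$ from the left into $M$ pieces with $J=\theta$, followed by one piece with $J\le\theta$.

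If $I_e$ contains the midpoints of $q$ of the first $M$ pieces, it contains at least $q-2$ of those pieces entirely. Hence $q\le2+J(I\cap I_e)/\theta$. Summing over the edges that meet the interior of $I$ gives
$$Ma^{1-1/d}\le8da+U_I/\theta\le(8d+1)a.$$
So $M=O(a^{1/d})$.

Take the ends of all pieces as knots. Summing over the dyadic values of $a$ gives $O(n^{1/d})=O(K)$ knots. The interpolation errors at the grid points with values inside $I$ total at most $a\theta=U_I+\delta'$. Summing over the shells proves the lemma. ∎
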